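# Adaptive sampling on a finite state space: the matrix semigroups that allow arbitrary tuning rules

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Nott and Kohn (2005) proved that an adaptive sampler on a finite state space converges if its kernels preserve the target, satisfy a uniform Doeblin condition and stabilize at a polynomial rate. Later general theorems remove the rate, but still ask that successive kernels become close. Keeping the first two conditions, we determine when the kernel may instead be an arbitrary function of time and of a product of matrices, with one factor for each state visited up to and including the current one. The matrices need not commute or be invertible. For a semigroup of real matrices there is a dichotomy. Either two of its elements give a product that records the current state of a two-state sampler exactly, or every sampler tuned through the semigroup converges in distribution at a polynomial rate and obeys the strong law of large numbers. In the second case the kernels need only be asymptotically of this form for convergence to hold, which contains the theorem of Nott and Kohn and strictly weakens diminishing adaptation. The main step is a convergence bound, uniform over tuning rules, for statistics with values in a group of polynomial growth.

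*Some key words:* Adaptive Markov chain Monte Carlo; Bayesian variable selection; Diminishing adaptation; Entropy; Matrix semigroup; Polynomial growth.

## 1. INTRODUCTION

An adaptive Markov chain Monte Carlo algorithm keeps a summary of its output and uses it to choose the next transition kernel. This feedback can change the limiting distribution even though every kernel preserves the target. The usual safeguard is to limit how quickly the kernel changes. In this paper we ask which summaries make that safeguard unnecessary.

Let \(\mathcal Z\) be a finite set and \(\pi\) a distribution on it with \(\pi_*=\min_z\pi(z)>0\). In Bayesian variable selection, \(\mathcal Z\) is the set of models and \(\pi\) is the posterior. Let \(\{Z_n\}\) be adapted to a filtration \(\{\mathcal F_n\}\), with
\[
\operatorname{pr}(Z_{n+1}=z'\mid\mathcal F_n)=T_n(Z_n,z')
\]
for an \(\mathcal F_n\)-measurable stochastic matrix \(T_n\). Nott and Kohn (2005) assume that, for some \(\epsilon>0\) and all \(n,z,z'\),
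\[
\sum_z\pi(z)T_n(z,z')=\pi(z'), \tag{1}
\]
\[
T_n(z,z')\ge\epsilon\pi(z'). \tag{2}
\]
They also assume the stability condition
\[
|T_n(z,z')-T_{n+k}(z,z')|\le a_nc_k,\qquad a_n=O(n^{-r_1}),\quad c_k=O(k^{r_2}), \tag{3}
\]
with \(r_1,r_2>0\). Their Theorem 1 gives convergence of the distribution of \(Z_n\) to \(\pi\), and their Theorem 2 gives the strong law of large numbers. Taking \(\pi\) positive loses nothing, since under (1) and (2) states of zero mass are left for good after a geometrically bounded time.

Conditions like (3) go back to Haario et al. (2001) and Atchadé and Rosenthal (2005), and have since been weakened considerably. Roberts and Rosenthal (2007) require only diminishing adaptation, meaning that the distance between \(T_{n+1}\) and \(T_n\) tends to zero in probability. See Fort et al. (2011) for extensions and Brown and Rosenthal (2024) for rates. For laws of large numbers, Laitinen and Vihola (2024) require only waning adaptation, meaning that the averages of these distances tend to zero. Discontinuous tuning rules can be accommodated by adapting increasingly rarely (Chimisov et al., 2018). This literature covers general state spaces and mixing conditions weaker than (2), but in each of these results the kernel must change little or seldom.

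Our purpose is to remove this requirement, on a finite state space and under (1) and (2), for summaries computed by a linear recursion. We give algebraic conditions on the recursion under which the kernel may depend on the summary in any way at all. For a family of update matrices closed under multiplication, the conditions are necessary and sufficient. They allow summaries that depend on the order of the iterates, such as trend statistics, as well as singular updates.

Section 2 describes the recursions. Section 3 states the convergence theorems and their converses. Section 4 gives examples, including variable selection, and Section 5 discusses what remains open. The proofs are in two appendices.

## 2. TUNING STATISTICS

A *recursion* is a map \(g\) from \(\mathcal Z\) to the real \(r\times r\) matrices. Write
\[
\Theta_{m,n}=g(Z_{m+1})\cdots g(Z_n),\qquad \Theta_n=\Theta_{0,n},
\]
with \(\Theta_{n,n}=I\). A row vector updated by \(\theta_n=\theta_{n-1}g(Z_n)\) from a fixed initial value is a function of \(\Theta_n\). Affine updates are included by adding a constant coordinate.

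A sampler is *tuned by \(g\)* if \(T_n=t_n(\Theta_n)\) for deterministic functions \(t_n\), which we call its *rule*. Nothing is assumed about the regularity of \(t_n\) or its dependence on \(n\). Note that \(\Theta_n\) incorporates the current state \(Z_n\).

By a *product* we mean a matrix \(g(z_1)\cdots g(z_n)\) with \(n\ge1\). Our first condition is as follows.

**(A1)** All products of least rank have the same row space \(V\).

If \(w\) is a product of least rank, so is \(wg(z)\). Under (A1), therefore, \(Vg(z)=V\), and each \(g(z)\) acts invertibly on \(V\). We allow \(V=\{0\}\). For invertible matrices (A1) holds automatically. The second condition concerns growth.

**(A2)** There is \(d>0\) such that, for every \(n\), the products of \(n\) factors induce at most \((n+1)^d\) distinct maps of \(V\).

We call \(g\) *admissible* if it satisfies (A1) and (A2). This property does not involve \(\pi\).

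## 3. ADAPTIVE MARKOV CHAIN MONTE CARLO ALGORITHMS

### 3.1 Convergence theorems

For a matrix indexed by \(\mathcal Z\), put \(|T|=\max_z\sum_{z'}|T(z,z')|\). Define
\[
\Delta_{n,k}=\bigl|T_{n+k}-E(T_{n+k}\mid\mathcal F_n,\Theta_{n,n+k})\bigr|. \tag{4}
\]
This measures the part of the adaptation between times \(n\) and \(n+k\) that does not pass through the recursion. It is zero for a sampler tuned by \(g\), because \(\Theta_{n+k}=\Theta_n\Theta_{n,n+k}\).

**Theorem 1:**

Suppose that (1) and (2) hold and that \(g\) is admissible. There are \(C,\alpha>0\), depending only on \(g\), \(\pi\) and \(\epsilon\), such that for all \(n\ge0\) and \(k\ge1\), almost surely,
\[
\sum_z|\operatorname{pr}(Z_{n+k}=z\mid\mathcal F_n)-\pi(z)|\le Ck^{-\alpha}+\sum_{j=1}^{k-1}E(\Delta_{n,j}\mid\mathcal F_n). \tag{5}
\]
Hence, if
\[
\Delta_{n,k}\to0\ \text{ in probability as }n\to\infty,\text{ for each }k, \tag{6}
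\]
then \(\sum_z|\operatorname{pr}(Z_n=z)-\pi(z)|\to0\) for any initial distribution. If the sampler is tuned by \(g\), this sum is at most \(Cn^{-\alpha}\), whatever the rule.

**Proof:** See Appendix A.

Since \(T_n\) is \(\mathcal F_n\)-measurable,
\[
\Delta_{n,k}\le|T_{n+k}-T_n|+E\bigl(|T_{n+k}-T_n|\,\big|\,\mathcal F_n,\Theta_{n,n+k}\bigr). \tag{7}
\]
Thus (3) implies (6), and so does diminishing adaptation. This is true for every \(g\), including the admissible recursion \(g\equiv1\). Section 4.1 shows that the converse fails. Condition (6) also permits a kernel to combine slowly changing parameters of any kind with arbitrary dependence on \(\Theta_n\).

**Theorem 2:**

Suppose that (1) and (2) hold, that \(g\) is admissible, and that \(n^{-1}\sum_{i<n}\Delta_{i,k}\to0\) almost surely for each \(k\). Then, for every \(h:\mathcal Z\to\mathbb R\),
\[
\frac1{n+1}\sum_{i=0}^nh(Z_i)\to E_\pi\{h(Z)\}
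\]
almost surely. The statement also holds with convergence in probability in both hypothesis and conclusion.

**Proof:** See Appendix A.

The hypothesis on \(\Delta_{i,k}\) holds for every sampler tuned by \(g\). As shown after the proof, it also follows from waning adaptation, and hence from (3).

### 3.2 Necessity of the conditions

Condition (A1) is necessary for each individual recursion and each target.

**Theorem 3:**

If \(g\) violates (A1), then for every positive \(\pi\) there is a sampler tuned by \(g\), with reversible kernels satisfying (1) and (2), for which the distribution of \(Z_n\) converges to a limit other than \(\pi\).

**Proof:** See Appendix A.

Suppose that the number of possible values of \(\Theta_n\) grows at most polynomially in \(n\). Theorems 1 and 3 then show that (A1) is necessary and sufficient for the convergence of all samplers tuned by \(g\) that satisfy (1) and (2).

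The next result makes no growth assumption. Let \(\mathcal S\) be a semigroup of real \(r\times r\) matrices, that is, a set closed under multiplication. An *\(\mathcal S\)-sampler* is a sampler on any finite state space, with any positive target, that satisfies (1) and (2) and is tuned by a recursion with values in \(\mathcal S\).

**Theorem 4:**

The following statements are equivalent.

(i) Every \(\mathcal S\)-sampler converges in distribution to its target.

(ii) For every \(\mathcal S\)-sampler, the ergodic averages converge almost surely to the expectations under the target.

(iii) For all \(a,b\in\mathcal S\) there are two words of the same length in \(a\) and \(b\), one ending in \(a\) and the other in \(b\), that are equal as matrices.

(iv) Every recursion with values in \(\mathcal S\) is admissible.

**Proof:** See Appendix A.

Statement (iii) fails exactly when, for some two-state recursion with values in \(\mathcal S\), the current state can always be read from \(n\) and \(\Theta_n\). It is well known that letting the current state choose the kernel causes bias (Atchadé and Rosenthal, 2005; Andrieu and Moulines, 2006). Theorem 4 says that for matrix semigroups there is no other obstruction.

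### 3.3 Statistics with values in a group

The positive results rest on the following theorem, in which the group need not consist of matrices. Write \(\Pi\) for the stochastic matrix with every row equal to \(\pi\).

**Theorem 5:**

Let \(g\) map \(\mathcal Z\) into a group \(G\), with at most \((n+1)^d\) distinct products of \(n\) factors for each \(n\). Let \(T_n=t_n(\Theta_n)\), where every \(t_n(x)\) is a stochastic matrix that preserves \(\pi\) and satisfies
\[
\|t_n(x)-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le\rho<1. \tag{8}
\]
Then, for any initial distribution and all \(n\ge1\),
\[
\sum_z|\operatorname{pr}(Z_n=z)-\pi(z)|\le Cn^{-\alpha},
\]
where \(C,\alpha>0\) depend only on \(d\), \(\rho\) and \(\pi_*\).

**Proof:** See Appendix B.

Conditions (1) and (2) give (8) with \(\rho=1-\epsilon\), because then \(t_n(x)=\epsilon\Pi+(1-\epsilon)T'\) for a stochastic matrix \(T'\) that preserves \(\pi\).

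The proof starts from the fact that each transition of \((Z_n,\Theta_n)\) preserves the product of \(\pi\) and counting measure on \(G\). Invariance of this kind is familiar for persistent random walks (Tóth, 1986) and for auxiliary variable samplers (Murray and Elliott, 2012). It does not by itself give convergence, since the invariant measure is usually infinite and the transitions change arbitrarily with time.

We treat the evolution as a parabolic equation with rough coefficients, following the general strategy of Nash (1958). Lemma 1 is an entropy balance of the kind used for information engines (Mandal and Jarzynski, 2012). Lemma 2 uses the entropy increments of Kaimanovich and Vershik (1983), with a Cauchy–Schwarz argument like those of Erschler and Karlsson (2010) and Benjamini et al. (2015). Lemma 3 is a comparison with constant coefficients in the spirit of Meyers (1963), and Lemma 5 applies the hole-filling device of Widman (1971) in the time variable.

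## 4. EXAMPLES

### 4.1 Example: Statistics that depend on the order of the iterates

For a word \(w=w_1\cdots w_l\) over \(\mathcal Z\), let \(N_w(n)\) be the number of index sequences \(1\le i_1<\dots<i_l\le n\) with \(Z_{i_1}\cdots Z_{i_l}=w\). The empty word has count 1. Then
\[
N_{wz}(n)=N_{wz}(n-1)+1(Z_n=z)N_w(n-1).
\]
For words of length at most \(s\), this is a recursion with unit triangular matrices. A product of \(n\) of these has integer entries between 0 and \(n^s\), so the recursion is admissible.

With \(s=2\), the counts determine every linearly weighted sum \(\sum_i i\,h(Z_i)\) and every Mann–Kendall trend statistic \(\sum_{i<j}\operatorname{sign}\{h(Z_j)-h(Z_i)\}\). With \(s=3\), they determine the sums of squared partial sums used in self-normalized standard errors. Under (1) and (2), any rule based on these statistics is valid.

For a case outside the earlier theory, take \(\mathcal Z=\{0,1\}\) with \(\pi\) uniform. Let \(T_n=\Pi\) when \(N_{01}(n)\) is even and \(T_n=(I+\Pi)/2\) otherwise. All transition probabilities are at least \(1/4\). Given \(\mathcal F_n\), there is therefore probability at least \(1/16\) that \(N_0(n+1)\) is odd and \(Z_{n+2}=1\), in which case \(T_{n+2}\ne T_{n+1}\). The adaptation is neither diminishing nor waning, yet Theorems 1 and 2 apply.

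### 4.2 Example: Bayesian variable selection

Let \(\mathcal Z=\{0,1\}^q\) index the subsets of \(q\) predictors. One iteration of the single-site sampler of Nott and Kohn (2005) visits the indicators \(\gamma_j\) in random order. It proposes \(\gamma_j=1\) with a probability \(\psi_j\in[\delta,1-\delta]\), where \(\delta>0\), and applies the Metropolis–Hastings test. They obtain \(\psi_j\) from a best linear predictor.

Now let \(\psi_j\in[\delta,1-\delta]\) be any function of \(n\), the other indicators, and the statistics of Section 4.1 computed from \(Z_1,\dots,Z_n\). The statistics are held fixed during the iteration, so (1) holds. Each update reaches either value of \(\gamma_j\) with probability at least \(\delta\pi_*\), so (2) holds with \(\epsilon=(\delta\pi_*)^q\).

Theorems 1 and 2 therefore apply. For instance, one may threshold a linearly weighted covariance matrix, use its generalized inverse, or change the proposal whenever a trend test rejects, and do so at every iteration. No continuity has to be checked.

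### 4.3 Example: Two statistics for which arbitrary rules fail

Take \(\mathcal Z=\{0,1\}\) with \(\pi\) uniform. The exponentially weighted mean \(m_n=\lambda m_{n-1}+(1-\lambda)Z_n\), with \(m_0=0\) and rational \(\lambda\in(0,1)\), has invertible updates. Its \(2^n\) possible values are distinct, by the rational root theorem. Thus (A2) fails, and \(m_n\) reveals the current state.

Omitting the current state can also cause bias. Suppose that \(T_n\) changes the state with probability \(1/2\) when \(s_n=(Z_1+\dots+Z_{n-1})\bmod2\) is 0, and with probability \(1/4\) when it is 1. Then \((Z_n,s_n)\) is an irreducible aperiodic chain. Its stationary probabilities at \((0,0),(0,1),(1,0),(1,1)\) are \(1/9,4/9,2/9,2/9\), so \(\operatorname{pr}(Z_n=1)\to4/9\). If \(Z_n\) is included in the sum, the sampler is tuned by the admissible recursion \(g(z)=(-1)^z\), and the limit is \(1/2\).

## 5. DISCUSSION AND CONCLUSIONS

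On a finite state space, under (1) and (2), stability is needed only for the part of the adaptation that does not pass through an admissible recursion. Theorem 4 identifies exactly the matrix semigroups that allow arbitrary rules.

Three limitations should be noted. First, the exponent \(\alpha\) given by the proof is very small, so the rate is no guide to run lengths. Secondly, if a particular recursion satisfies (A1) but not (A2), Theorem 4 gives a biased sampler whose updates are two of its products. We have not shown that there is always one using the original updates. Thirdly, our argument does not decide whether convergence in distribution holds for groups whose growth is between polynomial and exponential. Such growth does not occur among finitely generated matrix groups.

## APPENDIX A

The proofs here use Theorem 5, which is proved independently in Appendix B.

*Proof of Theorem 1.* First consider a sampler tuned by \(g\), with every \(t_j(x)\) satisfying (1) and (2). Fix a word \(z_1\cdots z_l\) whose product has least rank, and let \(m=\lfloor k/2\rfloor\). By (2), the probability that this word does not occur as a block of \(Z_1,\dots,Z_m\) is at most \(\{1-(\epsilon\pi_*)^l\}^{\lfloor m/l\rfloor}\).

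If it does occur, the rows of \(\Theta_m\) lie in \(V\). Then \(\Theta_{m+j}\) is determined by \(\Theta_m\) and the restriction of \(\Theta_{m,m+j}\) to \(V\). Given \(Z_0,\dots,Z_m\), the process \(\{Z_{m+j}\}\) is thus of the type in Theorem 5, with \(G\) the group of invertible linear maps of \(V\). Hence
\[
\sum_z|\operatorname{pr}(Z_k=z)-\pi(z)|\le Ck^{-\alpha}, \tag{9}
\]
uniformly over rules and initial states.

Now consider a general sampler and fix \(n\) and \(k\). Since \(\Theta_{n,n+j}\) takes finitely many values, we can write
\[
E(T_{n+j}\mid\mathcal F_n,\Theta_{n,n+j})=t_j(\Theta_{n,n+j})
\]
with each \(t_j(x)\) measurable with respect to \(\mathcal F_n\). The stochastic matrices satisfying (1) and (2) form a closed convex set. We may therefore replace \(t_j(x)\) by \(\Pi\) wherever it lies outside this set, and the identity still holds almost surely.

For \(h:\mathcal Z\to\{-1,1\}\), put \(h_k(z,x)=h(z)\) and
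\[
h_j(z,x)=\sum_{z'}t_j(x)(z,z')\,h_{j+1}\{z',xg(z')\}\qquad(0\le j<k).
\]
These functions are \(\mathcal F_n\)-measurable and bounded by 1 in absolute value. By (9), \(|h_0(Z_n,I)-E_\pi h|\le Ck^{-\alpha}\). Also,
\[
\bigl|E\{h_{j+1}(Z_{n+j+1},\Theta_{n,n+j+1})\mid\mathcal F_{n+j}\}-h_j(Z_{n+j},\Theta_{n,n+j})\bigr|\le\Delta_{n,j}.
\]
Condition on \(\mathcal F_n\), sum over \(j\), and use \(\Delta_{n,0}=0\). Maximizing over the finitely many choices of \(h\) gives (5).

Under (6), take expectations in (5), let \(n\to\infty\) using \(\Delta_{n,j}\le2\), and then let \(k\to\infty\). For a tuned sampler, apply (5) with \(n=0\). ∎

*Proof of Theorem 2.* If the variables \(Y_i\) are uniformly bounded and \(Y_i\) is \(\mathcal F_{i+k}\)-measurable, then
\[
n^{-1}\sum_{i<n}\{Y_i-E(Y_i\mid\mathcal F_i)\}\to0\quad\text{almost surely}, \tag{10}
\]
because along each residue class modulo \(k\) the terms are bounded martingale differences. Suppose that \(|h|\le1\), and apply (10) to \(h(Z_{i+k})\) and to \(\Delta_{i,j}\) for \(j<k\). With (5), this gives, almost surely,
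\[
\Bigl|\frac1{n+1}\sum_{i=0}^nh(Z_i)-E_\pi h\Bigr|\le Ck^{-\alpha}+\sum_{j=1}^{k-1}\frac1n\sum_{i<n}\Delta_{i,j}+o(1).
\]
Both assertions follow because \(k\) is arbitrary. ∎

To see that waning adaptation implies the hypothesis, note that the two terms on the right of (7) have the same conditional expectation given \(\mathcal F_n\). By (10), their averages differ by \(o(1)\) almost surely. The first term is at most \(\sum_{j<k}|T_{n+j+1}-T_{n+j}|\), whose averages tend to zero under waning adaptation.

*Proof of Theorem 3.* Let \(V_n\) be the row space of \(\Theta_n\), so that \(V_{n+1}=V_ng(Z_{n+1})\). If \(w\) is a product of least rank and \(W\) is any possible value of \(V_n\), then \(Ww\) is the row space of \(w\). Indeed, it is contained in that space and cannot have smaller dimension.

For a subspace \(W'\) and \(0\le\eta\le1/2\), consider the rule
\[
T_n=\Pi+\eta\,1(V_n=W')(I-\Pi).
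\]
Its kernels are reversible and satisfy (1) and (2) with \(\epsilon=1/2\). The pair \((Z_n,V_n)\) is a homogeneous Markov chain on a countable set. By spelling a fixed word of least rank, of length \(l\) say, it reaches one fixed state in \(l\) steps from anywhere, with probability at least \((\pi_*/2)^l\). It therefore converges in total variation to a stationary law \(\nu_\eta\), uniformly in \(\eta\). Its law at any fixed time is continuous in \(\eta\), so \(\nu_\eta\to\nu_0\) as \(\eta\to0\). The law \(\nu_0\) does not depend on \(W'\).

Let \(\lambda_\eta\) be the second marginal of \(\nu_\eta\). Under \(\nu_0\), the conditional law of the subspace given the state \(z\) is the image of \(\lambda_0\) under \(W\mapsto Wg(z)\). If the two coordinates were independent, \(\lambda_0\) would be invariant under every product. It would then be the point mass at the row space of each product of least rank, which is impossible when (A1) fails.

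We can thus choose \(z\) and \(W'\) with \(\nu_0(z,W')\ne\pi(z)\lambda_0(W')\). By stationarity,
\[
\lim_{n\to\infty}\operatorname{pr}(Z_n=z)=\pi(z)+\eta\{\nu_\eta(z,W')-\pi(z)\lambda_\eta(W')\},
\]
which differs from \(\pi(z)\) for small \(\eta>0\). ∎

*Proof of Theorem 4.* Theorems 1 and 2 show that (iv) implies (i) and (ii).

Suppose that (iii) fails for \(a,b\). Take \(\mathcal Z=\{0,1\}\), \(\pi\) uniform, \(g(0)=a\) and \(g(1)=b\). For \(n\ge1\), \(Z_n\) is a function of \(n\) and \(\Theta_n\). The rule with \(T_n=(I+\Pi)/2\) when \(Z_n=0\) and \(T_n=\Pi\) when \(Z_n=1\), started with \(T_0=\Pi\), therefore defines an \(\mathcal S\)-sampler. It moves from 0 to 1 with probability \(1/4\) and from 1 to 0 with probability \(1/2\). Both \(\operatorname{pr}(Z_n=1)\) and the ergodic average of \(Z_n\) tend to \(1/3\). So each of (i) and (ii) implies (iii).

Finally assume (iii), and let \(g\) take values in \(\mathcal S\). If \(a\) and \(b\) are products of least rank, (iii) gives a product whose row space is contained in the row spaces of both. Its rank cannot be smaller than theirs, so the three row spaces coincide. This proves (A1).

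If \(V=\{0\}\), then (A2) is trivial. Otherwise the restrictions of the products to \(V\) form a finitely generated semigroup of invertible linear maps. By (iii), no two of its elements freely generate a free semigroup. We use two published results.

* A finitely generated semigroup of invertible matrices over a field, with no free subsemigroup on two generators, generates a group having a nilpotent subgroup of finite index (Okniński and Salwa, 1995).
* In a finitely generated group having a nilpotent subgroup of finite index, the number of elements of word length at most \(n\) is bounded by a polynomial in \(n\) (Wolf, 1968).

Together these give (A2), and so (iv) holds. ∎

## APPENDIX B

We prove Theorem 5. Constants depend only on \(d\), \(\rho\) and \(\pi_*\), and \(C\) may change from line to line.

For \(v\in\ell^2(G)\), let \((v\cdot x)(y)=v(yx^{-1})\), and put
\[
Pv=\sum_z\pi(z)\,v\cdot g(z).
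\]
Let \(\mu_n\) be the law of \(\Theta_n\) under independent sampling from \(\pi\). Then \(P^nv=\sum_x\mu_n(x)\,v\cdot x\) and \(P^n\mu_j=\mu_{j+n}\). Define
\[
D_n(v)=\|v\|^2-\|P^nv\|^2=\sum_x\mu_n(x)\|v\cdot x-P^nv\|^2 .
\]
Write \(H(\cdot)\) for Shannon entropy, \(H_n=H(\mu_n)\) and \(R_n=-\log\|\mu_n\|^2\). Both sequences are nondecreasing and lie in \([0,d\log(n+1)]\).

The second derivative of \(x\log x\) is at least \(\pi_*\) on \((0,1/\pi_*]\). Hence any random variable \(X\) with \(0\le X\le1/\pi_*\) satisfies
\[
E(X\log X)-E(X)\log E(X)\ge\tfrac12\pi_*\operatorname{var}(X). \tag{11}
\]

**Lemma 1.** Let \(\chi_n=E\sum_z\{\operatorname{pr}(Z_{n+1}=z\mid\Theta_n)-\pi(z)\}^2/\pi(z)\). Then \(\sum_{n<N}\chi_n\le C\log(N+1)\) for \(N\ge1\).

*Proof.* Let \(f\) be the conditional density of \(Z_n\) given \(\Theta_n\), with respect to \(\pi\). That of \(Z_{n+1}\) is \(f'=t^*f\), where \(t^*\) is the adjoint of \(t_n(\Theta_n)\) in \(L^2(\pi)\). The matrix \(t^*\) is stochastic and preserves \(\pi\). Put
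\[
K_n=E\sum_z\pi(z)f(z)\log f(z),\qquad K_n'=E\sum_z\pi(z)f'(z)\log f'(z).
\]
Apply (11) to \(f\) under each row of \(t^*\), and average. By (8),
\[
K_n-K_n'\ge\tfrac12\pi_*E\bigl(\|f-1\|_\pi^2-\|f'-1\|_\pi^2\bigr)\ge\tfrac12\pi_*(1-\rho^2)\chi_n .
\]

Because \(G\) is a group, the pairs \((Z_{n+1},\Theta_n)\) and \((Z_{n+1},\Theta_{n+1})\) determine each other and have equal entropy. Adding \(E\log\pi(Z_{n+1})\) to both entropies gives \(H(\Theta_n)-K_n'=H(\Theta_{n+1})-K_{n+1}\). Therefore
\[
\sum_{n<N}(K_n-K_n')=K_0-K_N+H(\Theta_N)\le\log(1/\pi_*)+d\log(N+1).\qquad∎
\]

**Lemma 2.** There is a constant \(k_0\ge1\) such that \(D_{2k}(v)\le\Lambda_kD_k(v)\) for all \(k\ge k_0\) and \(v\in\ell^2(G)\), where \(\Lambda_k=\exp\{4(H_{2k}-H_k)/\pi_*\}\).

*Proof.* Under independent sampling, \(b_j=H_{j+1}-H_j\) is the mutual information between \(Z_{j+1}\) and \(\Theta_{j+1}\). Multiplying on the left by a further independent factor cannot increase this information. So \(b_j\) is nonincreasing, and \(b_j\le d\log(j+2)/(j+1)\). Choose \(k_0\) so that this bound is at most \(\pi_*/4\) for \(j\ge k_0\).

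Let \(X_z\) be the density of \(\mu_j\cdot g(z)\) with respect to \(\mu_{j+1}\). Then \(X_z\le1/\pi_*\). With moments taken under \(\mu_{j+1}\), we have \(E(X_z)=1\) and \(b_j=\sum_z\pi(z)E(X_z\log X_z)\). Thus (11) gives \(\sum_z\pi(z)\operatorname{var}(X_z)\le2b_j/\pi_*\). Moreover,
\[
(P^jv)\cdot g(z)-P^{j+1}v=\sum_x\mu_{j+1}(x)\{X_z(x)-1\}(v\cdot x-P^{j+1}v).
\]
By the Cauchy–Schwarz inequality,
\[
D_{j+1}(v)-D_j(v)=\sum_z\pi(z)\|(P^jv)\cdot g(z)-P^{j+1}v\|^2\le\frac{2b_j}{\pi_*}D_{j+1}(v).
\]
Since \(1-s\ge e^{-2s}\) on \([0,1/2]\), we obtain \(D_{j+1}(v)\le\exp(4b_j/\pi_*)D_j(v)\) for \(j\ge k_0\). Apply this for \(j=k,\dots,2k-1\). ∎

We next work with functions on \(\mathcal Z\times G\), with norm \(\|u\|^2=\sum_{z,x}\pi(z)u(z,x)^2\). Let \(\Pi\) act on the first coordinate. It is the orthogonal projection onto the functions of \(x\) alone, which we identify with \(\ell^2(G)\). Put \(Q=I-\Pi\) and
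\[
(Uu)(z,\cdot)=u(z,\cdot)\cdot g(z),\qquad(B_nu)(\cdot,x)=\{t_n(x)^*-\Pi\}u(\cdot,x).
\]
Then \(U\) is an isometry, \(B_n=QB_nQ\) and \(\|B_n\|\le\rho\).

Let \(u_n(z,x)=\operatorname{pr}(Z_n=z,\Theta_n=x)/\pi(z)\). Then \(p_n=\Pi u_n\) is the law of \(\Theta_n\), \(\|u_0\|^2\le1/\pi_*\), and
\[
u_{n+1}=U(\Pi+B_n)u_n .
\]
With \(e_n=\|Qu_n\|^2\), orthogonality gives
\[
\|u_n\|^2-\|u_{n+1}\|^2=e_n-\|B_nu_n\|^2\ge(1-\rho^2)e_n. \tag{12}
\]
In particular, \(\|u_n\|\) is nonincreasing. Write \(S(m,k)=e_m+\dots+e_{m+k}\).

**Lemma 3.** For all \(m,k\ge0\),
\[
(1-\rho)^2S(m,k)\le e_m+D_k(p_m)\le(1+\rho)^2S(m,k), \tag{13}
\]
\[
\|u_{m+k+1}\|\le\|\mu_k\|+S(m,k)^{1/2}. \tag{14}
\]

*Proof.* For \(j\ge m\), let \(v_j=(U\Pi)^{j-m}u_m\) and \(y_j=u_j-v_j\). We have \(\Pi v_j=P^{j-m}p_m\) and \(\|v_{j+1}\|^2=\|\Pi v_j\|^2=\|v_j\|^2-\|Qv_j\|^2\). Hence
\[
\sum_{j=m}^{m+k}\|Qv_j\|^2=\|u_m\|^2-\|P^kp_m\|^2=e_m+D_k(p_m).
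\]
Also \(y_m=0\) and \(y_{j+1}=U(\Pi y_j+B_ju_j)\), so that
\[
\|y_{j+1}\|^2=\|y_j\|^2-\|Qy_j\|^2+\|B_ju_j\|^2.
\]
Summing gives
\[
\|y_{m+k+1}\|^2+\sum_{j=m}^{m+k}\|Qy_j\|^2\le\rho^2S(m,k).
\]
The triangle inequality for the sequences \((Qu_j)\), \((Qv_j)\) and \((Qy_j)\) yields (13).

Finally, \(P^kp_m\) is a mixture of left translates of \(\mu_k\). So \(\|v_{m+k+1}\|=\|P^kp_m\|\le\|\mu_k\|\), and (14) follows. ∎

**Lemma 4.** There is a constant \(\kappa<1\) such that, for all \(n,k\ge0\),
\[
\|u_n\|^2\le2\exp(-R_k)+\pi_*^{-1}\kappa^{\lfloor n/(k+1)\rfloor}.
\]

*Proof.* Put \(a_i=\|u_{i(k+1)}\|^2\) and \(K=2/(1-\rho^2)\). By (12) and (14),
\[
a_{i+1}\le2\|\mu_k\|^2+K(a_i-a_{i+1}).
\]
With \(\kappa=K/(1+K)\), this reads \(a_{i+1}-2\|\mu_k\|^2\le\kappa(a_i-2\|\mu_k\|^2)\). Iterate, and use the monotonicity of \(\|u_n\|\). ∎

Inequality (12) bounds only sums of the \(e_n\). The next lemma shows that no rule can concentrate such a sum at one time.

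**Lemma 5.** There is a constant \(\beta>0\) such that \(e_N\le CN^{-\beta}\|u_{\lceil N/2\rceil}\|^2\) for \(N\ge1\).

*Proof.* Let \(W_k=e_{N-k+1}+\dots+e_N\). For \(k_0\le k\le N/2\) and \(m=N-2k\), we have \(S(m,2k)=W_{2k+1}\) and \(S(m,k)=W_{2k+1}-W_k\). Lemma 2 and (13) give
\[
(1-\rho)^2W_{2k+1}\le\Lambda_k\{e_m+D_k(p_m)\}\le\Lambda_k(1+\rho)^2(W_{2k+1}-W_k).
\]
With \(c=(1-\rho)^2/(1+\rho)^2\), it follows that
\[
W_k\le\exp(-c/\Lambda_k)W_{2k+1}. \tag{15}
\]

Define \(k_{i+1}=2k_i+1\), so that \(k_i+1=2^i(k_0+1)\). For \(N<2k_1\), the lemma follows from \(e_N\le\|u_N\|^2\) by enlarging \(C\). Otherwise let \(M\ge1\) be the largest index with \(k_M\le N/2\). Then
\[
\sum_{i<M}\log\Lambda_{k_i}\le4H_{k_M}/\pi_*\le C_1M
\]
for a constant \(C_1\). By Jensen's inequality, \(\sum_{i<M}\Lambda_{k_i}^{-1}\ge M\exp(-C_1)\). Iterating (15) gives
\[
e_N\le W_{k_0}\le\exp\{-cM\exp(-C_1)\}\,W_{k_M}.
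\]
Now \(2^M\ge N/\{4(k_0+1)\}\), and (12) gives \(W_{k_M}\le\|u_{\lceil N/2\rceil}\|^2/(1-\rho^2)\). This proves the lemma with \(\beta=c\exp(-C_1)/\log2\). ∎

To pass from \(e_N\) to total variation, we need a small set that carries most of the law of \(\Theta_N\).

**Lemma 6.** For \(j\ge0\) and \(N\ge1\), there is a set \(A\subset G\) with \(|A|\le2\exp(R_j)\) and
\[
\operatorname{pr}(\Theta_N\notin A)\le C\{(R_{j+N}-R_j)\log(N+1)\}^{1/2}.
\]

*Proof.* Put \(v=\mu_j/\|\mu_j\|\) and \(\eta=1-\|P^Nv\|^2\), so that \(0\le\eta\le\min(1,R_{j+N}-R_j)\). For \(0\le n\le N\), define
\[
f_n=(P^*)^{N-n}P^Nv,\qquad\phi_n(x)=\langle v\cdot x,f_n\rangle\in[0,1].
\]
Then \(\phi_0(\Theta_0)=1-\eta\), and so \(\|f_0\|\ge1-\eta\).

We have \(f_n=P^*f_{n+1}=\sum_z\pi(z)f_{n+1}\cdot g(z)^{-1}\). Therefore, for each \(x\), the increment
\[
\phi_{n+1}\{xg(z)\}-\phi_n(x)=\langle v\cdot x,\ f_{n+1}\cdot g(z)^{-1}-f_n\rangle
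\]
has mean zero when \(z\) has law \(\pi\). Its mean square is at most \(\sigma_n=\|f_{n+1}\|^2-\|f_n\|^2\), and
\[
\sum_{n<N}\sigma_n\le(1-\eta)-(1-\eta)^2\le\eta.
\]

For the adaptive process, conditioning on \(\Theta_n\) and applying the Cauchy–Schwarz inequality gives
\[
|E\phi_{n+1}(\Theta_{n+1})-E\phi_n(\Theta_n)|\le(\chi_n\sigma_n)^{1/2}.
\]
Summing and using Lemma 1,
\[
E\{1-\phi_N(\Theta_N)\}\le\eta+\Bigl(\eta\sum_{n<N}\chi_n\Bigr)^{1/2}\le C\{\eta\log(N+1)\}^{1/2}.
\]
Take \(A=\{x:\phi_N(x)\ge1/2\}\). Markov's inequality gives the probability bound. The bound on \(|A|\) follows from
\[
\sum_x\phi_N(x)=\Bigl\{\sum_yv(y)\Bigr\}\Bigl\{\sum_yf_N(y)\Bigr\}=\|\mu_j\|^{-2}=\exp(R_j).\qquad∎
\]

*Proof of Theorem 5.* Let \(\tau(n)\) be the supremum of \(\sum_z|\operatorname{pr}(Z_n=z)-\pi(z)|\) over all initial distributions and all rules allowed in the theorem. Given \(Z_1\), the shifted process is a sampler of the same type, with rule \(x\mapsto t_{n+1}\{g(Z_1)x\}\). Hence \(\tau\) is nonincreasing, and it suffices to bound it at well chosen times.

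For any finite \(A\subset G\),
\[
\sum_z|\operatorname{pr}(Z_N=z)-\pi(z)|\le\sum_{z,x}\pi(z)|Qu_N(z,x)|\le(|A|e_N)^{1/2}+2\operatorname{pr}(\Theta_N\notin A). \tag{16}
\]

Fix an integer \(J\) with \(2J\beta\ge5d+1\), and let \(L\ge2\) be an integer. Then \(R_{L^{4J}}\le5dJ\log L\). So one of the \(J\) indices \(i=2J+1,2J+3,\dots,4J-1\) satisfies
\[
R_{L^{i+1}}-R_{L^{i-1}}\le5d\log L.
\]
Put \(N=L^i\) and \(k=L^{i-1}\). In the same way, one of \(j=0,N,\dots,(L-1)N\) satisfies \(R_{j+N}-R_j\le5dJL^{-1}\log L\). These choices do not depend on the rule.

Since \(R_j\le R_{LN}\le R_k+5d\log L\), Lemma 6 gives a set \(A\) with
\[
|A|\le2L^{5d}\exp(R_k),\qquad\operatorname{pr}(\Theta_N\notin A)\le CL^{-1/2}\log L .
\]
Next, \(\lceil N/2\rceil/(k+1)\ge L/4\) and \(\kappa^{\lfloor L/4\rfloor}\le CL^{-5dJ}\le C\exp(-R_k)\). Lemmas 4 and 5 therefore give \(e_N\le CN^{-\beta}\exp(-R_k)\). Consequently,
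\[
|A|e_N\le CL^{5d-2J\beta}\le CL^{-1}.
\]

By (16) and monotonicity, \(\tau(L^{4J})\le\tau(N)\le CL^{-1/2}\log L\le CL^{-2/5}\). For \(n\ge2^{4J}\), take \(L=\lfloor n^{1/(4J)}\rfloor\) to obtain \(\tau(n)\le Cn^{-1/(10J)}\). Smaller \(n\) are covered by enlarging \(C\). ∎
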